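# Sharp limits of bootstrap approximation to the joint null distribution of local spatial statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Local spatial statistics are read as maps, but the bootstrap consistency theorems of Mei, Xu and Chen concern one location. We determine how far they extend to m of the n locations at once, for i.i.d. data. Under their assumptions alone, the bootstrap can fail for the local Getis–Ord, Moran and Geary statistics however slowly m tends to infinity. For the whole Getis–Ord map, with bounded neighbourhood sizes of at least two that each occur with positive frequency, we give a necessary and sufficient condition for weak consistency. When it fails, no estimator is locally uniformly consistent. For log-concave populations with non-zero mean and polynomially comparable neighbourhood sizes up to n/2, three neighbours per location give strong consistency for this map, and two need not. Finally, for densities between 1/2 and 2 on [1,2], bounded neighbourhoods, and m locations with k neighbours each, the minimax error has order min{1, m^{1/d}n^{-1/2}}. Here d = k for Getis–Ord and d = k+1 for Moran and Geary. The bootstrap attains this order.

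**MSC:** Primary 62G09; secondary 62G20, 62C20

**Keywords:** Local spatial statistic; Bootstrap; Joint null distribution; Minimax lower bound; Convolution tail

## 1 Introduction

The statistics of Getis and Ord [9] and Anselin [1] measure spatial association around a given location. They are normally computed everywhere in the study region, and attention then goes to the most extreme values. Judging those values requires the joint null distribution of the map, whose dimension equals the sample size.

Yan et al. [16] proposed bootstrapping such statistics. Mei, Xu and Chen [11] proved strong consistency at one reference location for continuous populations with finite variance, and asked for the convergence rate. Permutation methods have been analysed for local statistics [10] and for scans with growing windows [2]. High-dimensional bootstrap theory [6, 7] covers many coordinates at once, but needs each coordinate to average a growing number of observations. In the Boston data of [11], a location has only 4.25 neighbours on average. With so few terms the problem resembles that of the sample maximum, for which the bootstrap fails [4]. On the other hand, an extreme moving average of light-tailed data typically consists of several moderately large values [12], and resampling may be able to reproduce those. We know of no earlier result that locates the boundary between these two behaviours.

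The objective of this paper is to find that boundary. Theorem 1 shows that the assumptions of [11] do not support any unbounded number of locations. Theorem 2 characterizes the populations for which the whole Getis–Ord map can be bootstrapped, in designs with bounded neighbourhoods, and gives a lower bound for all estimators in the remaining cases. Theorem 3 shows that, for log-concave populations and comparable neighbourhood sizes, the critical number of neighbours is three. Theorem 4 gives the minimax rate for all three statistics over a class of densities bounded above and below on an interval.

Section 2 states these results and Sect. 3 proves them. Section 4 applies them to familiar population models, and Sect. 5 concludes.

## 2 Main results

Let $X_1,X_2,\dots$ be i.i.d. from a continuous distribution $F$ with mean $\mu>0$ and finite variance $\sigma^2$. A negative mean is covered by replacing $X$ with $-X$, which changes none of the statistics. Let $W=(w_{ij})$ be a symmetric binary $n\times n$ linkage matrix with zero diagonal. It may change with $n$, which runs through all large integers or all large even integers.

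Write $N_i=\{j:w_{ij}=1\}$, call $k_i=|N_i|$ the *degree* of location $i$, and put $D=\max_i k_i$ and $S_i=\sum_{j\in N_i}X_j$. The statistics of [11] are

$$G_i=\frac{S_i-k_i\bar X}{\sqrt{k_i}\,\bar X_{-i}},\qquad I_i=\frac{(X_i-\bar X)(S_i-k_i\bar X)}{\sqrt{k_i}\,\hat\sigma^2},\qquad c_i=\frac{\sum_{j\in N_i}(X_i-X_j)^2}{k_i\hat\sigma^2}.$$

Here $\bar X_{-i}$ is the sample mean without $X_i$, and $\hat\sigma^2=n^{-1}\sum_j(X_j-\bar X)^2$. A ratio with zero denominator is set to zero.

Let $T_i$ be one of these statistics and $V$ a set of $m$ locations. With $F_n$ the empirical distribution and $\|\cdot\|$ the supremum norm, define

$$J_F(x)=P(T_i\le x_i\text{ for all }i\in V),\qquad \Delta_n=\|J_{F_n}-J_F\|.$$

Thus $J_{F_n}$ is the joint bootstrap distribution function, and for $m=1$, $\Delta_n$ is the distance studied in [11]. The bootstrap is *weakly* or *strongly consistent* if $\Delta_n\to0$ in probability or almost surely, respectively. Stars denote bootstrap quantities. The *whole map* means $V=\{1,\dots,n\}$.

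**Theorem 1** *Fix $k\ge1$ and a sequence $m_n\to\infty$ with $m_n\le n$. There is a distribution $F$ with a density on $[1,2]$ that has the following property. Suppose $D$ is bounded and $V$ consists of $m_n$ locations of degree $k$. Then, for each of the three statistics, the Kolmogorov distance between the true and bootstrap laws of $\max_{i\in V}T_i$ converges in distribution to $2\Phi(|Z|/2)-1$, where $Z$ is standard normal. In particular, the bootstrap is not weakly consistent.*

Let $b\in(0,\infty]$ be the right endpoint of $F$. Put $\bar F=1-F$ and $\bar H_k(x)=P(X_1+\dots+X_k>x)$.

**Theorem 2** *Suppose all degrees lie in a fixed finite set $\mathcal K\subset\{2,3,\dots\}$, and each $k\in\mathcal K$ occurs at a proportion of the locations bounded away from zero. The bootstrap is weakly consistent for the whole Getis–Ord map if and only if, for every $k\in\mathcal K$,*

$$\lim_{t\uparrow b}\frac{\bar H_k(t+y)}{\bar F(t)}=\infty\quad\text{for every } y<(k-1)b, \tag{A}$$

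$$\lim_{x\uparrow kb}\frac{\bar H_k\big(x+x\bar H_k(x)^{1/2}\big)}{\bar H_k(x)}=1. \tag{B}$$

*If either condition fails, there are $\delta>0$ and, for infinitely many $n$, distributions $F'$ with $dF'/dF$ uniformly bounded and $\int(dF'/dF-1)^2dF=O(1/n)$, such that every estimator $\hat J$ satisfies*

$$\max_{\nu\in\{F,F'\}}P_\nu\big(\|\hat J-J_\nu\|\ge\delta\big)\ge\delta .$$

*Remark 1* Condition (A) says that one very large observation is not the typical cause of a hot spot. Condition (B) says that the largest local sums fluctuate more than the error caused by dividing by the sample mean.

**Theorem 3** *Consider the whole Getis–Ord map, and let $k_{\min}=\min_i k_i$.*

*(i) Suppose $F$ has a log-concave density, $k_{\min}\ge3$, and $D\le\min\{k_{\min}^{\beta},n/2\}$ for a fixed positive integer $\beta$. Then the bootstrap is strongly consistent.*

*(ii) Suppose all degrees equal two. For the uniform distribution on $[0,1]$, the bootstrap is not weakly consistent. For the standard exponential distribution it is weakly consistent, but $\limsup_n\Delta_n\ge1-e^{-1}$ almost surely.*

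Part (i) includes all designs with bounded degrees of at least three, and all designs with a common degree between $3$ and $n/2$.

**Theorem 4** *Let $\mathcal F$ be the class of distributions on $[1,2]$ with densities between $1/2$ and $2$. Suppose $V$ consists of $m\ge1$ locations of degree $k\ge1$. Put $d=k$ for $G_i$, put $d=k+1$ for $I_i$ and $c_i$, and let*

$$\rho=\min\{1,\ m^{1/d}n^{-1/2}\}.$$

*There is a constant $C$, depending only on $D$, such that for $n\ge C$,*

$$\rho/C\ \le\ \inf_{\hat J}\sup_{F\in\mathcal F}E\|\hat J-J_F\|\ \le\ \sup_{F\in\mathcal F}E\Delta_n\ \le\ C\rho .$$

## 3 Proofs of the main results

### 3.1 Preliminaries and lemmas

The letter $C$ denotes constants that may change from line to line. Put $\kappa=D^2+1$, and call $N_i\cup\{i\}$ the closed neighbourhood of $i$. For $x\in(-\infty,\infty]^n$ and a law $\nu$, define

$$K_x=\Big\{z\in\mathbb R^n:\sum_{j\in N_i}z_j\le x_i\text{ for all }i\Big\},\qquad \Pi_\nu(x)=\nu^{\otimes n}(K_x),\qquad \lambda(x)=\sum_i\bar H_{k_i}(x_i).$$

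Let $\Gamma_n=\|\Pi_{F_n}-\Pi_F\|$. Allowing infinite thresholds changes none of our suprema.

**Lemma 1** *The locations can be divided into $\kappa$ classes, each with pairwise disjoint closed neighbourhoods. If each event $A_i$ is determined by the observations in the closed neighbourhood of $i$, then*

$$P(\text{no }A_i\text{ occurs})\le\exp\Big\{-\kappa^{-1}\sum_iP(A_i)\Big\}.$$

*Proof* A closed neighbourhood meets at most $D^2$ others, so greedy colouring gives the classes. The events within a class are independent, and some class carries at least a fraction $1/\kappa$ of the sum. □

Together with the union bound, this gives, for $x\le x'$ coordinatewise,

$$0\le\Pi_F(x')-\Pi_F(x)\le\min\{\lambda(x)-\lambda(x'),\ e^{-\lambda(x')/\kappa}\}. \tag{1}$$

The next lemma combines Margulis–Russo differentiation with a counting argument known from the average sensitivity of Boolean formulas; see [5]. Its bound does not depend on $n$.

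**Lemma 2** *If $|\nu'(t,\infty)-\nu(t,\infty)|\le\eta\,\nu(t,\infty)$ for all $t$, where $\eta\le1/2$, then $\|\Pi_{\nu'}-\Pi_\nu\|\le2D\eta$.*

*Proof* Let $\nu_s=(1-s)\nu+s\nu'$ and $Z\sim\nu_s^{\otimes n}$. Let $L_j$ be the section of $K_x$ in coordinate $j$, with the other coordinates fixed at those of $Z$. Then

$$\frac d{ds}\Pi_{\nu_s}(x)=\sum_jE\,(\nu'-\nu)(L_j).$$

Each section is empty, the whole line, or a half-line $(-\infty,t]$. Hence

$$|(\nu'-\nu)(L_j)|\le2\eta\,\nu_s(L_j^c)\mathbf 1\{L_j\ne\emptyset\}.$$

The derivative is therefore at most $2\eta\,E\#\{j:Z\notin K_x,\ L_j\neq\emptyset\}$ in absolute value. If $Z$ violates constraint $i$, then $L_j$ is empty for every $j\notin N_i$. So the count is at most $D$. Integrate over $s\in[0,1]$. □

**Lemma 3** *Suppose all $k_i\ge2$. Let $1\le a<n$, $\bar F(\tau)=a/n$ and $M\ge\tau$. Put*

$$\eta_n=\sup_{t\le\tau}\Big|\frac{\bar F_n(t)}{\bar F(t)}-1\Big|,\qquad \gamma_n=\sup_{x:\lambda(x)\le2\kappa a}\ \frac1n\sum_i\bar H_{k_i-1}(x_i-M).$$

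*If $\eta_n\le1/2$ and $\max_{j\le n}X_j\le M$, then*

$$\Gamma_n\le2D\eta_n+n\bar F(M)+e^{-a}+Da\gamma_n+D^2a^2/n. \tag{2}$$

*Moreover, $E\eta_n^2\le4/a$. If $a=(\log n)^p$ with $p>0$ fixed, then $\eta_n=O(a^{-1/3})$ almost surely.*

*Proof* For $z\le\tau$ put $z^-=z^+=z$. For $z>\tau$ put $z^-=\tau$ and $z^+=M$. Apply these maps coordinatewise and let $p^\pm=P(X^\pm\in K_x)$. By monotonicity,

$$p^+-n\bar F(M)\le\Pi_F(x)\le p^-.$$

Under either map, the images of $F$ and $F_n$ satisfy the hypothesis of Lemma 2 with $\eta=\eta_n$. Since $F_n$ has no mass above $M$,

$$p^+-2D\eta_n\le\Pi_{F_n}(x)\le p^-+2D\eta_n.$$

It remains to bound $p^--p^+$. If $\lambda(x)>2\kappa a$, the probabilities that $X^-$ violates the individual constraints sum to at least $\lambda(x)-Da\ge\kappa a$. Lemma 1 then gives $p^-\le e^{-a}$.

Suppose instead that $\lambda(x)\le2\kappa a$. If $X^+$ violates constraint $i$ and $X^-$ does not, some observation in $N_i$ exceeds $\tau$. The case of two or more such observations has probability at most $D^2a^2/n^2$. The case of exactly one has probability at most $D(a/n)\bar H_{k_i-1}(x_i-M)$. Summing over $i$ proves (2).

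The assertions about $\eta_n$ are ratio estimates of the kind in [14]. The process $Z_n(t)=n\{\bar F_n(t)/\bar F(t)-1\}$ is a martingale in $t$, so Doob's inequality gives $E\eta_n^2\le4/a$. The supremum of $|Z_n(t)|$ over a fixed range of $t$ is a submartingale in $n$. Take $a=(\log n)^p$, and on the block $2^{j-1}<n\le2^j$ use the largest value of $\tau$. Doob's inequality in $n$, then in $t$, and the standard bound on binomial central moments give

$$E\max_{2^{j-1}<n\le2^j}\eta_n^q\le C_{p,q}\,j^{-pq/2}\qquad(q\ge2).$$

Choose $q>6/p$ and apply Markov's inequality and the Borel–Cantelli lemma. □

The following is Le Cam's two-point argument.

**Lemma 4** *Suppose $\int(dF'/dF-1)^2dF\le B/n$. Then $P_{F'}(A)^2\le e^BP_F(A)$ for every event $A$ determined by the sample. If also $\|J_F-J_{F'}\|\ge2\delta$, every estimator has error at least $\delta$ with probability at least $e^{-B}/4$ under $F$ or under $F'$.*

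*Proof* The likelihood ratio has second moment at most $e^B$, so the first claim follows from the Cauchy–Schwarz inequality. Now take $A=\{\|\hat J-J_F\|\ge\delta\}$. If $P_{F'}(A)\ge1/2$, use the first claim. Otherwise, note that $\|\hat J-J_{F'}\|\ge\delta$ on $A^c$. □

The last two lemmas are where three neighbours are needed, for two different reasons.

**Lemma 5** *If $F$ has a bounded density $f$ and $k\ge3$, then $\bar H_k^{1/3}$ is Lipschitz with constant $2\|f\|$.*

*Proof* Let $h_k$ be the density of a sum of $k$ observations, and let $A=\{X_2+X_3+\min(X_2,X_3)\ge x\}$. Singling out the smallest of three summands gives

$$h_3(x)=3E[f(x-X_2-X_3)\mathbf 1_A]\le3\|f\|P(A).$$

The variable $U=\bar F(\min(X_2,X_3))$ has distribution function $u^2$ on $[0,1]$. Therefore

$$\bar H_3(x)\ge P\big(A,\ X_1>\min(X_2,X_3)\big)=E[U\mathbf 1_A]\ge\int_0^{P(A)}\sqrt v\,dv=\tfrac23P(A)^{3/2}.$$

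Thus $h_3\le4\|f\|\bar H_3^{2/3}$. Conditioning on the remaining summands and applying Jensen's inequality gives $h_k\le4\|f\|\bar H_k^{2/3}$, which implies the claim. □

A log-concave density is bounded, has a finite exponential moment of $|X|$, and has a log-concave survival function [13]. The function $Q$ on $(0,\infty)$ defined by $\bar F(Q(t))=e^{-t}$ is then increasing and concave.

**Lemma 6** *If $F$ has a log-concave density and $k\ge r\ge2$, then for all $t>0$ and all $x$,*

$$\bar H_{k-1}(x-Q(t))^2\le C_r\{e^tt^{1-r}\bar H_k(x)+e^{-t/2}\}.$$

*Proof* By conditioning on $k-r$ summands and Jensen's inequality, we may assume $k=r$. Write $X_j=Q(Y_j)$ with $Y_j$ standard exponential. The set

$$A=\Big\{y\in(0,\infty)^r:\sum_jQ(y_j)>x\Big\}$$

is convex, invariant under permutations, and closed under increasing any coordinate.

Let $g=P((t,Y_2,\dots,Y_r)\in A)=\bar H_{r-1}(x-Q(t))$, which we may assume positive. Define $s$ by $e^{-s}=g^2/4^r$. If $s\ge t/2$, the claim is immediate, so suppose $s<t/2$. We have

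$$P(Y_2+\dots+Y_r\ge s)\le2^{r-1}e^{-s/2}=g/2.$$

Hence $A$ contains a point $(t,y_2,\dots,y_r)$ with $y_2+\dots+y_r<s$. Averaging and then increasing the last coordinates shows that $(t,v,\dots,v)\in A$, where $v=s/(r-1)<t/2$.

By the same three properties, $A$ contains every $y$ with $\min_jy_j\ge v$ and $\sum_j(y_j-v)\ge t-v$. Lack of memory now gives

$$\bar H_r(x)\ge e^{-rv}P(Y_1+\dots+Y_r\ge t-v)\ge e^{-s-t}\frac{(t/2)^{r-1}}{(r-1)!}.$$

Substituting $e^{-s}=g^2/4^r$ completes the proof. □

### 3.2 Proofs of the theorems

For the Getis–Ord map we use $R_i=\mu(k_i+\sqrt{k_i}\,G_i)$, and define $R_i^*$ from $G_i^*$ with the same $\mu$. This change of coordinates preserves $\Delta_n$. Direct calculation gives

$$R_i=\frac{\mu}{\bar X_{-i}}\Big\{S_i+\frac{k_i(\bar X-X_i)}{n-1}\Big\}. \tag{3}$$

When $\bar X_{-i}>0$, it follows that

$$R_i\le y\iff S_i\le\frac{y\bar X}{\mu}+\Big(\frac y\mu-k_i\Big)\frac{\bar X-X_i}{n-1}. \tag{4}$$

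Both formulas also hold with stars. Finite variance implies $\max_{j\le n}|X_j|=o(\sqrt n)$ almost surely.

*Proof of Theorem 1* Choose $\epsilon_n\downarrow0$ with $m_n\epsilon_n^{k+1}\to\infty$. Let $Y$ have a density on $[0,1/2]$ with $P(Y\le1/n)=\epsilon_n$ for large $n$. Let $X=1+Y$ with probability $2/3$ and $X=2-Y$ otherwise. Then $\mu<3/2$.

Since $n\epsilon_n\to\infty$, with probability tending to one both $F$ and $F_n$ give mass at least $\epsilon_n/4$ to each of $[1,1+1/n]$ and $[2-1/n,2]$. By Lemma 1, with probability tending to one, every vertex of $[1,2]^{k+1}$ is then matched within $1/n$ by the observations in the closed neighbourhood of some $i\in V$. This holds for both the original and the bootstrap sample. In both samples, with probability tending to one,

$$\max_{i\in V}T_i=g(\bar X,\hat\sigma^2)+O(1/n),$$

where $g(u,v)$ is $\sqrt k(2-u)/u$ for Getis–Ord, $\sqrt k(2-u)^2/v$ for Moran, and $1/v$ for Geary.

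By the delta method, $Z_n=\sqrt n\{g(\bar X,\hat\sigma^2)-g(\mu,\sigma^2)\}/s$ is asymptotically standard normal. Here $s^2>0$, because it is the variance of a non-constant polynomial in $X$. The Lindeberg theorem and the delta method give the same conditional limit for $\sqrt n\{g(\bar X^*,\hat\sigma^{*2})-g(\bar X,\hat\sigma^2)\}/s$. The distance in the theorem is therefore

$$\sup_x|\Phi(x-Z_n)-\Phi(x)|+o_P(1)=2\Phi(|Z_n|/2)-1+o_P(1).$$

This distance is at most $\Delta_n$. □

*Proof of Theorem 2*

**Step 1: (A) implies $\Gamma_n\to0$ in probability.** In Lemma 3, fix $a>1$ and choose $M$ with $\bar F(M)=1/(an)$. Given $\epsilon>0$ and $k\in\mathcal K$, choose $y<(k-1)b$ with $\bar H_{k-1}(y)\le\epsilon$.

A location of degree $k$ with $x_i\ge M+y$ has $\bar H_{k-1}(x_i-M)\le\epsilon$. If $\lambda(x)\le2\kappa a$, the number of other locations of degree $k$ is at most

$$\frac{2\kappa a}{\bar H_k(M+y)}=2\kappa a^2n\,\frac{\bar F(M)}{\bar H_k(M+y)}=o(n).$$

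Hence $\gamma_n\to0$. Also $P(\max_jX_j>M)\le1/a$ and $E\eta_n^2\le4/a$. Let $n\to\infty$ and then $a\to\infty$ in (2).

**Step 2: sufficiency.** Fix $B>0$ and $0<\epsilon\le1/2$, and put $y_\pm=y\pm B(1+|y|)/\sqrt n$. We claim that for large $n$, all real $y$ and all $k\in\mathcal K$,

$$\bar H_k(y_-)-\bar H_k(y_+)\le\epsilon\{\bar H_k(y_-)+1/n\}. \tag{5}$$

Iterating (B) a fixed number of times gives $\bar H_k(x+Cx\bar H_k(x)^{1/2})\sim\bar H_k(x)$ as $x\uparrow kb$, for every $C>0$.

If $\bar H_k(y_-)\le\epsilon/n$, then (5) is trivial. Otherwise $n^{-1/2}\le\{\bar H_k(y_-)/\epsilon\}^{1/2}$. The iterated relation then proves (5) whenever $y_-\ge x_0$, for a suitable fixed $x_0\in(0,kb)$. For $y_-<x_0$, the right side of (5) is at least $\epsilon\bar H_k(x_0)>0$. The left side tends to zero uniformly in $y$, because $1-\bar H_k$ is a continuous distribution function. This proves (5).

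For a vector $y$, summing (5) gives $\lambda(y_-)-\lambda(y_+)\le2\epsilon\{\lambda(y_+)+1\}$. Since $\epsilon$ is arbitrary, (1) yields

$$\sup_y\{\Pi_F(y_+)-\Pi_F(y_-)\}\to0.$$

By (4) and Chebyshev's inequality, the event $\{R_i\le y_i\text{ for all }i\}$ lies between $\{X\in K_{y_-}\}$ and $\{X\in K_{y_+}\}$ for every $y$, outside one event of probability $O(B^{-2})+o(1)$. The same holds for the bootstrap sample, under the joint law of the two samples. Apply Step 1 and let $B\to\infty$.

**Step 3: a perturbation when a condition fails.** The general link between local perturbations and bootstrap failure is due to Beran [3]; here we construct the perturbation directly.

For the degree $k$ at which a condition fails, Lemma 1 provides a set $U$ of at least $n/C$ locations of degree $k$ with disjoint neighbourhoods. Put

$$\pi_\nu(x)=P_\nu\Big(\max_{i\in U}S_i\le x\Big)=\{1-\nu^{*k}(x,\infty)\}^{|U|}.$$

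Choose a bounded function $\psi$ with $E\psi(X)=0$ and $E[X\psi(X)]=1$. For constants $\theta>4$ and $L\ge0$, let

$$\frac{dF'}{dF}=1-\frac{2\theta\mu}{\sqrt n}\,\psi+L\{\mathbf 1_{(t,\infty)}-\bar F(t)\},$$

where either $L=0$ or $n\bar F(t)\to1$. For large $n$, this defines a distribution with the bounds required in the theorem. Its variance tends to $\sigma^2$. Its mean is $\mu\{1-(2\theta+o(1))/\sqrt n\}$, because $E[|X|\mathbf 1\{X>t\}]=o(\bar F(t)^{1/2})$.

Along a sequence of values of $n$, we find $x$ bounded below by a positive constant, $x'\in[x,x(1+2/\sqrt n)]$, and $\delta_0>0$ independent of $\theta$, such that eventually

$$\pi_{F'}(x)\le\pi_F(x')-\delta_0,\qquad P_{F'}\{\pi_{F_n}(x)\le\pi_F(x')-\delta_0\}\ge\tfrac12. \tag{6}$$

*Case 1: (A) fails.* Condition (A) is automatic for finite $b$, so $b=\infty$. There are $y$, $C_0$ and a sequence $t\to\infty$ with $\bar H_k(t+y)\le C_0\bar F(t)$. Choose $n\sim1/\bar F(t)$ and $x=x'=t+y$. Then $\pi_F(x')\ge e^{-C_0}+o(1)$. For every law $\nu$,

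$$\nu^{*k}(x,\infty)\ge\nu(t,\infty)\,\nu^{*(k-1)}(y,\infty).$$

Take $\nu=F'$, or take $\nu=F_n$ with the sample drawn from $F'$. The last factor tends to $\bar H_{k-1}(y)>0$, in probability in the second case. Also $n\bar F_n(t)$ is binomial with mean $nF'(t,\infty)\to1+L$. Thus (6) holds with $\delta_0=e^{-C_0}/2$ if $L$ is large.

*Case 2: (A) holds throughout $\mathcal K$, but (B) fails.* There are $\epsilon>0$ and a sequence $x\uparrow kb$ such that $x'=x+x\bar H_k(x)^{1/2}$ satisfies $\bar H_k(x')\le(1-\epsilon)\bar H_k(x)$. Choose $n\sim1/\bar H_k(x)$ and $L=0$. Then

$$\pi_F(x')-\pi_F(x)\ge|U|\,\epsilon\bar H_k(x)\{1-\bar H_k(x)\}^{|U|-1},$$

which is bounded away from zero. Lemma 2 gives $\pi_{F'}(x)-\pi_F(x)\to0$. Step 1 gives $\pi_{F_n}(x)-\pi_F(x)\to0$ in probability under $F$, and hence under $F'$ by Lemma 4. This proves (6).

**Step 4: necessity.** Put $v=x'(1+\theta/\sqrt n)$. For $y=v$, the threshold on the right of (4) is $v\{\bar X/\mu+o_P(n^{-1/2})\}$, uniformly in $i$. The same holds under $F'$ and with stars. Outside events of probability $O(\theta^{-2})+o(1)$, Chebyshev's inequality gives the following.

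- Under $F$, $\bar X/\mu\ge1-\theta/(2\sqrt n)$, so every threshold is at least $x'$.
- Under $F'$, both $\bar X/\mu$ and $\bar X^*/\mu$ are at most $1-3\theta/(2\sqrt n)$, so every threshold is at most $x$.

Choose $\theta$ large and compare the probabilities of $\{\max_{i\in U}R_i\le v\}$. By (6) and Markov's inequality,

$$\|J_F-J_{F'}\|\ge\delta_0/2,\qquad P_{F'}\big(\|J_F-J_{F_n}\|\ge\delta_0/2\big)\ge1/4.$$

Lemma 4 turns the first inequality into the lower bound for all estimators. It turns the second into inconsistency of the bootstrap at $F$ itself. □

*Proof of Theorem 3* (i) Put $\ell=\log n$. Each $n$ falls into one of two cases.

**Case 1: $k_{\min}\le\ell^8$.** Then $D\le\ell^{8\beta}$. Take $M=Q(\ell+\frac32\log\ell)$, so that $\bar F(M)=1/(n\ell^{3/2})$. These probabilities are summable and $M\uparrow b$. Hence $\max_{j\le n}X_j\le M$ eventually, almost surely.

For $2\le r\le k_{\min}$, Lemma 6 and the Cauchy–Schwarz inequality give

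$$Da\gamma_n\le C_r\big(D^2a^{3/2}\ell^{5/4-r/2}+Dan^{-1/4}\big).$$

Let $r_0=128\beta+3$. If $k_{\min}<r_0$, then $D\le r_0^\beta$, and we take $r=3$ and $a=\ell^{1/10}$. Otherwise we take $r=r_0$ and $a=\ell^{32\beta}$. With either choice, $Da\gamma_n\to0$ and $Da^{-1/3}\to0$. Lemma 3 gives $\Gamma_n\to0$ almost surely.

Almost surely, $\max_{j\le n}|X_j|=O(\ell)$ and $\bar X-\mu=O(\ell/\sqrt n)$. By (3) and Chebyshev's inequality, with $\epsilon=n^{-2/5}$,

$$P\big(\max_i|R_i-S_i|>\epsilon\big)\to0,\qquad P^*\big(\max_i|R_i^*-S_i^*|>\epsilon\big)\to0\quad\text{a.s.} \tag{7}$$

Lemma 5 and Hölder's inequality give

$$\lambda(y-\epsilon)-\lambda(y+\epsilon)\le C\{\epsilon n^{1/3}\lambda(y+\epsilon)^{2/3}+n\epsilon^3\}.$$

Use this in (1) when $\lambda(y+\epsilon)\le\kappa\ell$, and use the exponential bound in (1) otherwise. It follows that $\Pi_F(y+\epsilon)-\Pi_F(y-\epsilon)\to0$ uniformly in $y$. With (7) and $\Gamma_n\to0$, this proves $\Delta_n\to0$ almost surely.

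**Case 2: $k_{\min}>\ell^8$.** We use [6, Proposition 2.1] in the following form. Let $\xi_1,\dots,\xi_n$ be independent centred vectors in $\mathbb R^n$. Suppose that, for some $B\ge1$, all $i,j$ and $q=1,2$,

$$\frac1n\sum_jE\xi_{ji}^2\ge\frac12,\qquad \frac1n\sum_jE|\xi_{ji}|^{2+q}\le B^q,\qquad Ee^{|\xi_{ji}|/B}\le2.$$

Then, uniformly over rectangles, the law of $n^{-1/2}\sum_j\xi_j$ is within $C(B^2\ell^7/n)^{1/6}$ of the centred Gaussian law with the same covariance.

Put $\omega_{ij}=(w_{ij}-k_i/n)/\sqrt{k_i}$. Then

$$\sum_j\omega_{ij}=0,\qquad \sum_j\omega_{ij}^2=1-k_i/n\in[1/2,1],\qquad |\omega_{ij}|\le k_{\min}^{-1/2}.$$

Take $\xi_{ji}=\sqrt n\,\omega_{ij}Y_j$, first with $Y_j=(X_j-\mu)/\sigma$ and then with $Y_j=(X_j^*-\bar X)/\hat\sigma$. The hypotheses hold with $B=C\sqrt{n/k_{\min}}$. In the second case they hold eventually, almost surely, by the strong law for an exponential moment.

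Both versions of the vector $Z_i=\sum_j\omega_{ij}Y_j$ are therefore within $C\ell^{-1/6}$ of the same Gaussian law. In particular, $\max_i|Z_i|\le\ell$ with probability tending to one. Moreover,

$$\frac{\mu G_i}\sigma=\frac{\mu}{\bar X_{-i}}Z_i,\qquad\frac{\mu G_i^*}\sigma=\frac{\mu\hat\sigma}{\sigma\bar X_{-i}^*}Z_i^*.$$

Both multipliers are uniformly $1+O(n^{-2/5})$ with probability tending to one. For the second, this holds conditionally along almost every sample sequence. Nazarov's inequality [6, Lemma A.1] states that shifting all thresholds by $\epsilon$ changes the distribution function of an $n$-dimensional Gaussian vector with variances at least $1/2$ by at most $C\epsilon\sqrt\ell$. Taking $\epsilon=C\ell n^{-2/5}$ completes part (i).

(ii) For the uniform law, $\bar H_2(2-u)=u^2/2$ for $0\le u\le1$. The increment in (B) is $(2-u)u/\sqrt2$, which exceeds $u$ for small $u$. Thus (B) fails.

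For the exponential law, $\bar H_2(x)=(1+x)e^{-x}$ for $x\ge0$, so (A) and (B) hold. By the second Borel–Cantelli lemma, almost surely

$$X_n>\ell+\log\ell+\log\log\ell\quad\text{for infinitely many }n.$$

Put $v=\ell+\log\ell+\frac12\log\log\ell$. Then $P(\max_iS_i>v-1)\le n\bar H_2(v-1)\to0$. The bootstrap sample contains $X_n$ with probability at least $1-e^{-1}$. For the large exceptional $n$ above, that event forces $\max_iS_i^*>v+1$. Finally apply (7), whose proof did not use $k_{\min}\ge3$. □

*Proof of Theorem 4* Let $X_{[i]}\in[1,2]^d$ list the observations in $N_i$, preceded by $X_i$ for Moran and Geary. For the three statistics, respectively, define

$$h(z)=\frac{\sum_{j=1}^k(z_j-\mu)}{\sqrt k\,\mu},\qquad \frac{(z_0-\mu)\sum_{j=1}^k(z_j-\mu)}{\sqrt k\,\sigma^2},\qquad \frac{\sum_{j=1}^k(z_0-z_j)^2}{k\sigma^2}.$$

The statistic $T_i$ is exactly the value of $h$ obtained by replacing each coordinate $X_j$ of $X_{[i]}$ with

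$$\mu+\mu(X_j-\bar X)/\bar X_{-i}\quad\text{(Getis–Ord)},\qquad \mu+\sigma(X_j-\bar X)/\hat\sigma\quad\text{(Moran, Geary)}. \tag{8}$$

On $\mathcal F$ we have $5/4\le\mu\le7/4$ and $\sigma^2\ge1/48$. All constants below are uniform over $\mathcal F$. Distances are in the supremum norm, and $C_1$ is a Lipschitz constant for $h$ on $[0,3]^d$.

Let $h_{\max}>0$ be the maximum of $h$ on $[1,2]^d$. Every point of this cube with $h\ge h_{\max}-u$ lies within $Cu$ of a vertex. It suffices to check this for small $u$:

- For Getis–Ord, it follows from linearity.
- For Moran, the two factors have the same sign, and each is within $Cu$ of its extreme value of that sign.
- For Geary, every $(z_0-z_j)^2$ is at least $1-Cu$.

With the Lipschitz bound, this gives

$$\min(u,1)^d/C\le P\{h(X_{[i]})>h_{\max}-u\}\le Cu^d\qquad(u>0). \tag{9}$$

**A boundary estimate.** Fix thresholds $x_i$ and $0<\epsilon\le1$. Let $A_i$ be the event that $h>x_i$ throughout the $\epsilon$-ball about $X_{[i]}$. Let $B_i$ be the event that $h=x_i$ somewhere in that ball. We claim that

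$$P(B_i)\le C\epsilon\{P(A_i)^{1/d}+\epsilon\}^{d-1}. \tag{10}$$

Put $u=h_{\max}-x_i$. If $u\le2C_1\epsilon$, then (9) gives $P(B_i)\le C\epsilon^d$.

Otherwise, $A_i$ contains the event $\{h(X_{[i]})>h_{\max}-u/2\}$, so $P(A_i)\ge\min(u,1)^d/C$. On $B_i$, the point $X_{[i]}$ lies within $C\min(u,1)$ of a vertex and within $\epsilon$ of the zero set of $h-x_i$. By Wongkew's theorem [15], the $\epsilon$-neighbourhood of the zero set of a non-zero polynomial of degree at most two meets a ball of radius $r$ in volume at most $C_d\,\epsilon(r+\epsilon)^{d-1}$. This proves (10).

Writing $\Lambda=\sum_{i\in V}P(A_i)$, Hölder's inequality now yields

$$\sum_{i\in V}P(B_i)\le C\big(\epsilon m^{1/d}\Lambda^{1-1/d}+m\epsilon^d\big). \tag{11}$$

**Upper bound.** We may assume $\rho<1$. Condition on the data. With new independent uniform variables $U_j$, put $X_j'=F^{-1}(U_j)$ and $X_j^*=F_n^{-1}(U_j)$. Then $|X_j'-X_j^*|\le2\|F_n-F\|$. Define

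$$\zeta=1+\sqrt n\|F_n-F\|,\qquad \Xi=\sqrt n\,\Big\{|\bar X'-\mu|+\Big|\frac1n\sum_j(X_j'-\mu)^2-\sigma^2\Big|\Big\}.$$

For an integer $l\ge1$, let $\mathcal E_l$ be the event that $l-1\le\Xi<l$ and exactly one of the vectors $(T_i')_{i\in V}$ and $(T_i^*)_{i\in V}$ is at most $x$. Put $\epsilon=C_2(\zeta+l)/\sqrt n$ with $C_2$ large, and first suppose $\epsilon\le1$.

By (8), on $\mathcal E_l$ both $T_i'$ and $T_i^*$ are values of $h$ in the $\epsilon$-ball about $X'_{[i]}$. Hence, for the sample $X'$, some $B_i$ occurs and no $A_j$ occurs.

Condition on $X'_{[i]}$, which determines $B_i$. Hoeffding's inequality bounds the conditional probability of $\Xi\ge l-1$ by $Ce^{-l^2/C}$. Discard the at most $\kappa$ locations whose closed neighbourhoods meet that of $i$. Lemma 1 then bounds the conditional probability that no $A_j$ occurs by $e^{1-\Lambda/\kappa}$. The probability of both events is at most the geometric mean of these bounds. By (11),

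$$P(\mathcal E_l)\le Ce^{-l^2/C}e^{-\Lambda/(2\kappa)}\big(\epsilon m^{1/d}\Lambda^{1-1/d}+m\epsilon^d\big)\le Ce^{-l^2/C}(\zeta+l)^d\rho .$$

If $\epsilon>1$, then $C_2(\zeta+l)\rho>1$, and the final bound follows from Hoeffding's inequality alone. Summing over $l$ gives $\Delta_n\le C\zeta^d\rho$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $E\zeta^d\le C$.

**Lower bound.** Let $F$ be uniform on $[1,2]$, and now put $X_j'=X_j+n^{-1/2}\phi(X_j)$, where $\phi$ is smooth and supported in $[5/4,7/4]$. For Getis–Ord, choose $\phi$ with $E\phi(X)<0$. For Moran and Geary, choose it with $E\phi(X)=0$ and $E[X\phi(X)]<0$. The law $F'$ of $X_j'$ has density $1+O(n^{-1/2})$ on $[1,2]$. For large $n$, it belongs to $\mathcal F$ and satisfies the hypothesis of Lemma 4 with bounded $B$.

Outside an event of probability $O(1/n)$, the sample averages of $X$, $X^2$, $\phi(X)$ and $X\phi(X)$ are within $n^{-1/3}$ of their means. Then $T_i-h(X_{[i]})=o(1)$ uniformly in $i$, and the following hold.

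- For Getis–Ord, the perturbation lowers $\bar X$ and every $\bar X_{-i}$ by at least $1/(C\sqrt n)$.
- For Moran and Geary, it changes $\bar X$ by $o(n^{-1/2})$ and lowers $\hat\sigma^2$ by at least $1/(C\sqrt n)$.

Choose a constant $u_0\in(0,h_{\max}/4)$ so small that $h(z)\ge h_{\max}-2u_0$, for $z\in[1,2]^d$, forces every coordinate outside $[5/4,7/4]$. If $T_i\ge h_{\max}-u_0$, then $X'_{[i]}=X_{[i]}$. Hence $T_i'\ge T_i+\alpha/\sqrt n$ for a constant $\alpha>0$. With $Z=\max_{i\in V}T_i$, comparing the two maxima at $x+\alpha/\sqrt n$ gives

$$\|J_F-J_{F'}\|\ge P(x<Z\le x+\alpha/\sqrt n)-O(1/n)\qquad(x\ge h_{\max}-u_0). \tag{12}$$

By (9) and Lemma 1, with probability at least some constant $2p_0>0$, there is an $i\in V$ with $h(X_{[i]})>h_{\max}-u_0m^{-1/d}/2$. By (8) and Chebyshev's inequality, $\max_{i\in V}|T_i-h(X_{[i]})|\le C/\sqrt n$ with probability at least $1-p_0$.

So, with probability at least $p_0$, $Z$ lies in a fixed interval of length $C(m^{-1/d}+n^{-1/2})$ to the right of $h_{\max}-u_0$. At most $C/\rho$ intervals of the form in (12) cover it, and one of them has probability at least $\rho/C$. Since $\rho\ge n^{-1/2}$, we obtain $\|J_F-J_{F'}\|\ge\rho/C$ for large $n$. Lemma 4 completes the proof. □

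## 4 Application to common population models

Sections 4.1 and 4.2 concern the whole Getis–Ord map for a design as in Theorem 2.

### 4.1 Heavy upper tails

Suppose $Ee^{sX}=\infty$ for every $s>0$. This covers the lognormal law, a common model for house prices, and Pareto laws with finite variance.

By [8, Theorem 1], applied to a constant number of summands, a non-negative variable with this property and finite mean satisfies $\liminf_{t\to\infty}\bar H_k(t)/\bar F(t)=k$. Applying this to $\max(X,0)$ shows that (A) fails at $y=0$. The bootstrap is therefore inconsistent for the map for every heavy upper tail allowed by our assumptions, even when all moments are finite.

### 4.2 Populations bounded above

If $b<\infty$, condition (A) is automatic. If $F$ also has a bounded density, Lemma 5 gives (B) for every $k\ge3$.

More precisely, suppose $\bar F(b-u)$ is asymptotic to a positive multiple of $u^\alpha$ as $u\downarrow0$, with $\alpha>0$. By Karamata's Tauberian theorem, $\bar H_k(kb-u)$ is asymptotic to a positive multiple of $u^{k\alpha}$. Condition (B) then reduces to $u^{k\alpha/2}=o(u)$. Weak consistency holds exactly when $k\alpha>2$ for every $k\in\mathcal K$.

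### 4.3 Four neighbours per location

Suppose all degrees equal four and $F$ ranges over $\mathcal F$. At one location, Theorem 4 gives the optimal order $n^{-1/2}$ for all three statistics. For the whole map, the optimal order is $n^{-1/4}$ for Getis–Ord and $n^{-3/10}$ for Moran and Geary.

## 5 Final remarks

Two effects limit the passage from one location to a map. A single extreme observation may cause the largest local sum, or the error in the global normalization may be as large as the fluctuation of that sum. For Getis–Ord maps in the designs of Theorem 2, these are the only obstacles, and changing the estimator does not remove them locally uniformly.

The lower bounds concern estimation of the unconditional joint null distribution. They do not affect the exactness of permutation tests, and they do not assess the false discovery rate analysis in [11]. We have not obtained an analogue of Theorem 2 for Moran's and Geary's statistics. We have also not treated the minimum of Geary's statistic over the map, which the joint distribution function used here does not control.

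## References

1. Anselin, L.: Local indicators of spatial association—LISA. Geogr. Anal. **27**, 93–115 (1995)
2. Arias-Castro, E., Castro, R.M., Tánczos, E., Wang, M.: Distribution-free detection of structured anomalies: permutation and rank-based scans. J. Am. Stat. Assoc. **113**, 789–801 (2018)
3. Beran, R.: Diagnosing bootstrap success. Ann. Inst. Stat. Math. **49**, 1–24 (1997)
4. Bickel, P.J., Freedman, D.A.: Some asymptotic theory for the bootstrap. Ann. Stat. **9**, 1196–1217 (1981)
5. Boppana, R.B.: The average sensitivity of bounded-depth circuits. Inf. Process. Lett. **63**, 257–261 (1997)
6. Chernozhukov, V., Chetverikov, D., Kato, K.: Central limit theorems and bootstrap in high dimensions. Ann. Probab. **45**, 2309–2352 (2017)
7. Deng, H., Zhang, C.-H.: Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. Ann. Stat. **48**, 3643–3671 (2020)
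8. Denisov, D., Foss, S., Korshunov, D.: Lower limits for distributions of randomly stopped sums. arXiv:0711.4491 (2007)
9. Getis, A., Ord, J.K.: The analysis of spatial association by use of distance statistics. Geogr. Anal. **24**, 189–206 (1992)
10. Kashlak, A.B., Yuan, W.: Computation-free nonparametric testing for local and global spatial autocorrelation with application to the Canadian electorate. arXiv:2012.08647 (2020)
11. Mei, C.-L., Xu, S.-F., Chen, F.: Consistency of bootstrap approximation to the null distributions of local spatial statistics with application to house price analysis. J. Inequal. Appl. (2020)
12. Rootzén, H.: Extreme value theory for moving average processes. Ann. Probab. **14**, 612–652 (1986)
13. Saumard, A., Wellner, J.A.: Log-concavity and strong log-concavity: a review. Stat. Surv. **8**, 45–114 (2014)
14. Wellner, J.A.: Limit theorems for the ratio of the empirical distribution function to the true distribution function. Z. Wahrscheinlichkeitstheor. Verw. Geb. **45**, 73–88 (1978)
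15. Wongkew, R.: Volumes of tubular neighbourhoods of real algebraic varieties. Pac. J. Math. **159**, 177–184 (1993)
16. Yan, N., Mei, C.-L., Wang, N.: A unified bootstrap test for local patterns of spatiotemporal association. Environ. Plan. A **47**, 227–242 (2015)
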